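# Optimal orders of Levenberg–Marquardt type methods with memory for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-step Levenberg–Marquardt method obtains order four from one Jacobian and three function values per iteration. We ask what an arbitrary deterministic method can obtain from such evaluations if it keeps all earlier data. The systems are analytic, satisfy a local error bound, and have Jacobian rank $r$ at the solution. Derivatives are evaluated only where the function is also evaluated.

For one Jacobian and $m\ge2$ function values per iteration, we prove that the optimal R-order is $m+1+\Theta\big((m+1)^{-r+\sqrt{2(m-1)r}}\big)$ as $r\to\infty$. We find the leading constant along a set of ranks of density one.

For one function value and one Jacobian per iteration, the optimal R-order is $\tau_0+2^{-r^3/24+O(r^2)}$, where $\tau_0^{r+1}=2\tau_0^r+2$. A corresponding formula holds for every fixed higher number of derivatives. This is a counterpart for systems of the scalar theorem of Brent, Winograd and Wolfe.

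For fixed $r$ we obtain bounds, not the exact value. The lower bounds come from a globally convergent line search algorithm.

*Keywords:* Nonlinear equations, Levenberg–Marquardt method, Local error bound condition, Methods with memory, Optimal order of convergence.

## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ be infinitely differentiable, with Jacobian $J$, and let $X^*$ be the solution set of

$$F(x)=0. \tag{1}$$

The Levenberg–Marquardt (LM) step at $x_k$ solves $(J_k^TJ_k+\lambda_kI)d=-J_k^TF_k$, where $F_k=F(x_k)$ and $J_k=J(x_k)$. We call $x^*\in X^*$ *regular of rank $r$* if $\operatorname{rank}J(x^*)=r\ge1$ and, for some $b,c>0$, the local error bound

$$\|F(x)\|\ge c\operatorname{dist}(x,X^*),\qquad \|x-x^*\|\le b, \tag{2}$$

holds. Nonsingular solutions are the case $r=n$.

In [14], Yamashita and Fukushima obtained quadratic convergence under (2). In [7], Fan added a second step with the same Jacobian and reached order three. Yang [15] reached order four with a third step. In [1], Amini and Rostami globalized the three-step method by a nonmonotone line search. These methods aim to get more out of each Jacobian, but they discard their data after every iteration. It is natural to ask how much those data are worth.

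For one equation, Brent, Winograd and Wolfe [4] gave the answer for one-point methods. If every iteration evaluates the derivatives of orders $0,\dots,s-1$, unlimited memory raises the optimal order from $s$ to $s+1$. For systems, Woźniakowski [13] showed that memory gives no improvement when the old points may be in arbitrary position. A method can control that position, however, as multivariate secant methods do [8]. Recently Colbrook [6] proved the Kung–Traub conjecture [10], and Castro Marín [5] transferred scalar bounds to systems. Those results concern methods without memory and do not depend on the dimension. To our knowledge, the problem of [4] has remained open for analytic systems with derivative information.

We use the following model. A *method of type $(s,m)$* evaluates, in iteration $k$, the function $F$ and all its derivatives of order less than $s$ at a point $x_k$. It then evaluates $F$ at $m-1$ further points. Every point is an arbitrary deterministic function of $x_0$ and of all earlier answers. Newton's method and the LM method have type $(2,1)$. Near a regular solution, the methods of [1, 15] have type $(2,3)$.

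A number $q>1$ is *attainable at rank $r$* if some method of the given type has the following property. For every real analytic $F$, every regular solution $x^*$ of rank $r$ and every $x_0$ sufficiently near $x^*$, there is $\beta>0$ such that

$$\operatorname{dist}(x_k,X^*)\le\exp(-\beta q^k)\quad\text{for all large }k.$$

The radius of the starting neighbourhood may depend on $F$ only through $b$, $c$ and bounds for finitely many derivatives on the ball in (2). Let $\tau(s,m;r)$ be the supremum of the attainable numbers. None of our bounds depends on $n\ge r$.

Our first result concerns $m$-step methods with $m\ge2$. Put

$$e(j)=\binom{r-j+1}{2}-(m-1)j,\qquad j_r=\min\{j\ge0:e(j)\le0\}.$$

Let $S(j,p)$ be the positive root of

$$t=m+1+mt^{-j}(1+t^{-p}), \tag{3}$$

where $t^{-\infty}$ means $0$. Theorem 5.4 places $\tau(2,m;r)$ between two such roots. As $r\to\infty$,

$$\tau(2,m;r)=m+1+\Theta\big((m+1)^{-j_r}\big),\qquad j_r=r-\sqrt{2(m-1)r}+O(1). \tag{4}$$

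Thus the order four of [1, 15] can be improved at every rank, but the best improvement has size $4^{-r+2\sqrt r}$.

Our second result concerns the problem of [4]. For $s\ge2$ and $L>0$, let $T(L)$ be the positive root of

$$st^{-1}+st^{-r-1}+t^{-L}=1. \tag{5}$$

Put $\tau_0=T(\infty)$ and

$$D=\binom{r+s-2}{s-1},\qquad \kappa=\frac1D\binom{r+2s-1}{2s}.$$

Theorem 6.4 shows that $\tau_0<\tau(s,1;r)\le T(r(r+3)/2)$ for every $r$. For $r=1$ the upper bound is the value $s+1$ of [4]. For fixed $s$ and $r\to\infty$, the theorem gives

$$\tau(s,1;r)=\tau_0+s^{-\kappa+O(r^s)}. \tag{6}$$

For $s=2$ we have $\kappa=(r+1)(r+2)(r+3)/24$.

The algorithm is stated in Section 2. Sections 3 and 4 treat its global convergence and its order. Sections 5 and 6 prove the bounds for arbitrary methods, and Section 7 lists some numerical values.

## 2. The Levenberg–Marquardt algorithm with memory

Define

$$\nu_d=\Big\lfloor \tfrac1D\tbinom{r+d-1}{d}\Big\rfloor+D,\qquad L_1=\sum_{d=0}^{2s}(\nu_d+2).$$

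For each possible rank $r$ we fix a memory length $L$ and a target order $q$.

- **Case A** ($s=2$, $m\ge2$): $L=j_r+1$ and $m+1<q<S(j_r,\infty)$.
- **Case B** ($s\ge2$, $m=1$): $L=L_1$ and $s<q<T(L_1)$.

We also fix unit vectors $u_{i,l}\in\mathbf R^r$, $0\le l<m$, with period $L$ in $i$. They are generic, which means that they avoid a proper algebraic set determined in the proof of Lemma 4.3. For $0<\delta<1$ put

$$\theta=\frac{q-1}{m},\qquad \delta_{i,l}=\delta^{\,q^i(1+l\theta)}, \tag{7}$$

so that $\delta_{i,m}=\delta_{i+1,0}$.

**Algorithm 2.1.**

**Input:** $x_0$, the data above, and the parameters of [1, Algorithm 2.1]. Set $k=0$.

**Step 1.** Evaluate $F_k$ and $J_k$, and stop if $J_k^TF_k=0$. Let $\delta=\|F_k\|$, and let $r$ be the number of singular values of $J_k$ exceeding $\delta^{1/2}$. If $\delta\ge1$ or $r=0$, go to Step 4.

**Step 2.** Let $U\Sigma V^T$ be the leading rank $r$ part of the singular value decomposition of $J_k$, and put
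$$G(y)=\Sigma^{-1}U^TF(x_k+Vy),\qquad y\in\mathbf R^r.$$
Starting from $y=0$, make $\lceil q^L\rceil$ steps $y\leftarrow y-G(y)$. Call the result $\bar y$.

**Step 3** (trial). For rounds $i=0,1,2,\dots$ and $l=0,\dots,m-1$, do the following.

a) If $i<L$, put $\hat y=\bar y$. Otherwise consider the polynomial maps of degree at most $(L+1)(s+m-1)$ that reproduce the data of $G$ collected so far in rounds $i-L,\dots,i$. Let $\hat G$ be the one of least Euclidean coefficient norm. Let $\hat y$ minimize $\|\hat G(y)\|$ on $\|y\|\le\delta^{1/2}$.

b) Put $y_{i,l}=\hat y+\delta_{i,l}u_{i,l}$ and evaluate $F$ at $x_k+Vy_{i,l}$. If $l=0$, also evaluate its derivatives of order less than $s$ there.

c) If $\|F(x_k+Vy_{i,l})\|>\delta_{i,l}^{1/2}$, abandon the trial and go to Step 4.

**Step 4.** Obtain $x_{k+1}$ from $x_k$ by iteration $k$ of the three-step line search method [1, Algorithm 2.1]. Increase $k$ and return to Step 1.

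**Remark 2.1.**

i) The map $\hat G$ exists by Kergin interpolation [9, 11]. Given $\nu$ nodes, counted with multiplicity, a $C^{\nu-1}$ function has a polynomial interpolant of degree less than $\nu$. At a node of multiplicity $s$ it matches all derivatives of order less than $s$. For nodes in a fixed bounded set, its coefficients are bounded by a constant times the $C^{\nu-1}$ norm of the function on their convex hull.

ii) A round of a trial is one iteration of type $(s,m)$. Finitely many preliminary evaluations do not affect the R-order. We count evaluations only and assume exact arithmetic.

iii) Displacing the points to keep them in general position is a familiar device for secant methods; see [8].

## 3. Global convergence

**Assumption 3.1.** $F$ and $J$ are Lipschitz continuous on $\mathbf R^n$.

Under this assumption, [1, Theorem 3.4] states that the method used in Step 4 either stops at a stationary point of $\|F\|^2$ or satisfies $\liminf_k\|J_k^TF_k\|=0$.

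**Theorem 3.1.** *Under Assumption 3.1, one of the following holds for Algorithm 2.1.*

*(a) It stops with $J_k^TF_k=0$.*

*(b) Step 4 is executed infinitely often and $\liminf_k\|J_k^TF_k\|=0$.*

*(c) Some trial never ends. Its points are bounded and their residuals tend to zero.*

*Proof.* In a trial that never ends, the points are bounded by construction, and the residuals tend to zero by Step 3c. If every trial is abandoned, then $\{x_k\}$ is the sequence generated by [1, Algorithm 2.1], and the cited theorem gives (a) or (b). □

Assumption 3.1 is not needed in the remaining sections.

## 4. Order of convergence

**Assumption 4.1.** $x^*$ is a regular solution of rank $r$.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. In this section the constants depend only on the parameters of the algorithm, on $b$ and $c$, and on bounds for finitely many derivatives of $F$. A function *vanishes to order $s$* at a point if all its derivatives of order less than $s$ are zero there. A *form* is a homogeneous polynomial.

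**Lemma 4.1.** *Let Assumption 4.1 hold, and let $x_k\notin X^*$ be sufficiently near $x^*$. Then Step 1 finds the rank $r$, the map $G$ has a zero $y^*$ with $\|y^*\|\lesssim\delta$, and*
$$\|F(x_k+Vy)\|\lesssim\|G(y)\|\lesssim\|y-y^*\|\qquad\text{for }\|y\|\le2\delta^{1/2}.$$

*Proof.* Let $\bar x$ be a solution near $x^*$ and let $v$ be a unit vector orthogonal to $\ker J(\bar x)$. A solution $x'$ nearest to $\bar x+tv$ satisfies $J(\bar x)(x'-\bar x)=O(t^2)$, so $v^T(x'-\bar x)=o(t)$. Hence $\operatorname{dist}(\bar x+tv,X^*)\ge t-o(t)$, and (2) gives $\|J(\bar x)v\|\ge c$.

All nonzero singular values at nearby solutions are therefore at least $c$. By continuity the rank at these solutions is $r$ (compare [2]). Since $\operatorname{dist}(x_k,X^*)\le\delta/c$, the matrix $J_k$ has $r$ singular values of size at least $c/2$, and the others are $O(\delta)$. This proves the first assertion. The second follows from $G(0)=O(\delta)$ and $G'(0)=I$.

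For $x$ near $x^*$ with nearest solution $x'$, the difference $F(x)-J_k(x-x')$ is bounded by an arbitrarily small multiple of $\|x-x'\|$. By (2), $\|(I-UU^T)F(x)\|\le\frac12\|F(x)\|$. Hence $\|F(x)\|\le2\|U^TF(x)\|$, which gives the last assertion. □

The next argument is due to Nenashev [12]; see also [3]. We include it for completeness.

**Lemma 4.2.** *No nonzero form of degree $d$ on $\mathbf R^r$ vanishes to order $s$ at $\nu_d$ generic vectors.*

*Proof.* This is clear for $d<s$. Otherwise we work over $\mathbf C$. Let $W$ be the dual of the space of forms of degree $d$, an irreducible $GL_r$-module. Let $W_u\subset W$ be the $D$-dimensional space spanned by the derivatives of order $s-1$ at $u\ne0$. For generic vectors put
$$X_i=W_u\cap(W_{u_1}+\dots+W_{u_i}),\qquad t_i=\dim X_i.$$
If $t_i=D$, the sum contains $W_u$ for generic $u$, so it equals $W$.

Suppose that $0<t_i=t_{i+1}$. Adding a generic summand does not change $X_i$. By symmetry, neither does replacing one summand by another generic one. Thus $X_i$ depends only on $u$. It follows that $g^{-1}X_i\subset W_{u_1}+\dots+W_{u_i}$ for generic $g\in GL_r$, and hence for all $g$. By irreducibility the sum is $W$.

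So, once positive, $t_i$ increases strictly until it reaches $D$. Counting dimensions shows that $t_i>0$ for $i=\lfloor\dim W/D\rfloor$. Hence $\nu_d$ generic summands span $W$. Real vectors are Zariski dense, so they may be used. □

**Lemma 4.3.** *There are $\vartheta,\epsilon>0$ with the following property for small $\delta$. Let $i\ge L$, and suppose that all points preceding $y_{i,l}$ satisfy*
$$\|y_{t,l'}-y^*-\delta_{t,l'}u_{t,l'}\|\le\vartheta\delta_{t,l'}. \tag{8}$$
*Let $h$ have derivatives up to order $2s+1$ bounded by $1$ on $B(y^*,2\delta)$. If all the data used for $y_{i,l}$ in Step 3a vanish for $h$, then $|h(y^*)|\lesssim\delta_{i,l}^{1+\epsilon}$.*

*Proof.* Translate so that $y^*=0$, and write $\delta_t=\delta_{t,0}$. In this proof $(i,l)$ denotes the *last completed* evaluation, so the required bound is $\delta_{i,l+1}^{1+\epsilon}$. We use the injectivity of certain linear maps that depend on the directions. By periodicity there are finitely many such maps. Their left inverses stay bounded under the perturbations (8) if $\vartheta$ is small.

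*Case A.* Put $j=j_r$. The double zero at $y_{i,0}$ gives $h(0)=O(\delta_i^2)$ and $\nabla h(0)=O(\delta_i)$. Let $H=\nabla^2h(0)$ and $v_{t,l'}=y_{t,l'}/\delta_{t,l'}$. For $i-j\le t<i$ we have $\delta_i/\delta_{t,l'}\le\delta_t$, because $\theta\ge1$. Taylor's formula therefore gives
$$Hv_{t,0}=O(\delta_t),\qquad v_{t,l'}^THv_{t,l'}=O(\delta_t)\quad(1\le l'<m).$$

Symmetric matrices that annihilate $j$ independent vectors form a space of dimension $\binom{r-j+1}2$. Since $e(j)\le0$, the remaining $(m-1)j$ generic conditions leave only the zero matrix. Hence $\|H\|\lesssim\delta_{i-j}$.

It follows that $\|\nabla h\|\lesssim\delta_i\delta_{i-j}$ on $B(0,2\delta_i)$. As $h(y_{i,l})=0$,
$$|h(0)|\lesssim\delta_{i,l}\,\delta_i\,\delta_{i-j}=\delta_{i,l+1}\,\delta_i^{\,1+q^{-j}-\theta}.$$
The last exponent is positive because $q<S(j,\infty)$.

*Case B.* Divide the last $L$ indices, beginning with the newest, into blocks of sizes $\nu_0,\dots,\nu_{2s}$. Skip two indices after each block. Let $\bar\delta_d$ be the largest radius in block $d$, and let $h_d$ be the Taylor form of $h$ of degree $d$ at $0$.

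We show by induction that $\|h_d\|\lesssim\bar\delta_d$. Let $\delta_tv$ be a point of block $d$. Since $q^3\ge2s+1$, all lower Taylor forms are $O(\delta_t^{2s+1})$. Expanding $\partial^\alpha h(\delta_tv)=0$ gives $\partial^\alpha h_d(v)=O(\delta_t)$ for $|\alpha|<s$. Lemma 4.2 completes the induction. Since $L>r$, all derivatives of $h$ up to order $2s$ are $O(\omega)$ on $B(0,2\delta_{i-r})$, where $\omega=\delta_{i-L+1}$.

Take coordinates at $y_{i,0}$ along the unit vectors pointing to $y_{i-1,0},\dots,y_{i-r,0}$. By genericity these coordinates are well conditioned. Let $|\alpha|=s$ and $\alpha_t>0$. On the $t$-th axis, $\partial^{\alpha-\alpha_te_t}h$ has zeros of multiplicity $\alpha_t$ at both $y_{i,0}$ and $y_{i-t,0}$. Hence
$$|\partial^\alpha h(y_{i,0})|\lesssim\omega\,\delta_{i-t}^{\alpha_t}.$$

If $\alpha=se_r$, the right side is $\omega\delta_{i-r}^s$. Otherwise we may take $t<r$ and use $\delta_{i-t}\le\delta_{i-r}^s$. Taylor's formula at $y_{i,0}$ now gives
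$$|h(0)|\lesssim\delta_i^s\,\delta_{i-r}^s\,\delta_{i-L+1}=\delta_{i+1}^{\,sq^{-1}+sq^{-r-1}+q^{-L}}.$$
The exponent exceeds $1$ because $q<T(L)$. □

**Theorem 4.4.** *Let Assumption 4.1 hold. If an iterate $x_k\notin X^*$ is sufficiently near $x^*$, its trial is never abandoned, and the trial points converge to a solution with error $O(\delta_{i,l})$. Consequently, for every $r\ge1$,*
$$\tau(2,m;r)\ge S(j_r,\infty)\quad(m\ge2),\qquad \tau(s,1;r)\ge T(L_1)\quad(s\ge2).$$

*Proof.* Each step in Step 2 multiplies the error by $O(\delta)$. So $\|\bar y-y^*\|\lesssim\delta^{q^L+1}$, and (8) holds in the first $L$ rounds.

Suppose that (8) holds before evaluation $(i,l)$, where $i\ge L$. By Remark 2.1, $\hat G$ has bounded coefficients. It matches $G'$ at a point of norm $O(\delta)$, so $\hat G'=I+O(\delta^{1/2})$ on $\|y\|\le\delta^{1/2}$. Apply Lemma 4.3 to the components of $\hat G-G$. Since $\|\hat G(\hat y)\|\le\|\hat G(y^*)\|$, we get
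$$\|\hat y-y^*\|\lesssim\|\hat G(y^*)\|\lesssim\delta_{i,l}^{1+\epsilon}.$$
For small $\delta$ this proves (8) for $y_{i,l}$. By Lemma 4.1 the residual is $O(\delta_{i,l})$, so Step 3c does not end the trial. □

## 5. Optimal order of the $m$-step methods

We now bound the order of every method. As in [4, 6], we move the solution by corrections that preserve all earlier answers. From here on, constants do not depend on the method or on the evaluation index.

Let $\mathcal A$ be the Banach algebra of real power series in $r$ variables with norm $\|h\|=\sum|h_\alpha|2^{|\alpha|}$. On the unit ball, derivatives of any fixed order are $O(\|h\|)$. For $G\in\mathcal A^r$ close to the identity, put

$$F(x)=\big(G(\chi(x')),0\big),\qquad \chi(x')=\frac{x'}{\sqrt{1+\|x'\|^2}}, \tag{9}$$

where $x'$ consists of the first $r$ coordinates of $x$.

If $G(c^*)=0$ with $c^*$ small, the solutions of (9) are regular of rank $r$, with uniform constants. Moreover $\operatorname{dist}(x,X^*)\ge\|\chi(x')-c^*\|$. The data of $F$ at $x$ are determined by the corresponding data of $G$ at $z=\chi(x')$. We may therefore regard the method as evaluating $G$ at points $z_0,z_1,\dots$ of the unit ball, numbered consecutively.

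A *rule* assigns to $z_0,\dots,z_{k-1}$ a centre $c_k$, a radius $\delta_k>0$ and a function $h_k\in\mathcal A$, with $c_0=0$. We require that $\|h_k\|\le1$ and that all data of the first $k$ evaluations vanish for $h_k$.

**Lemma 5.1.** *Let $\gamma>0$, and let $\eta$ be sufficiently small in terms of $\gamma$ and $r$. Suppose that a rule always satisfies*
$$|h_k(c_k)|\ge\eta^{-k-1}\delta_k,\quad \delta_{k+1}\le\eta\delta_k,\quad \|c_{k+1}-c_k\|\le\delta_k,\quad\|c_{k+1}-z_k\|\ge\gamma\delta_k. \tag{10}$$
*Then $|h_k(c_l)|\ge\delta_k$ for $l\ge k$. For every method started at $0$, there is a map $G=\mathrm{id}+O(\eta)$ with a zero $c^*$ such that $\|c^*\|\le2\delta_0$ and $\|z_k-c^*\|\ge\gamma\delta_k/2$ for all $k$.*

*Proof.* We have $\|c_l-c_k\|\le2\delta_k$ for $l\ge k$, so $|h_k(c_l)|\ge\frac12|h_k(c_k)|$. Start with $G_0=\mathrm{id}$. When the method has selected $z_k$, put
$$G_{k+1}=G_k-G_k(c_{k+1})\,h_k/h_k(c_{k+1})$$
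and answer with the data of $G_{k+1}$.

Since $G_k(c_k)=0$, the correction has norm $O(\eta^{k+1})$. It changes no earlier answer. The limit $G$ therefore produces the same run, and it vanishes at $c^*=\lim c_k$. Finally, $\|c^*-c_{k+1}\|\le2\eta\delta_k\le\gamma\delta_k/2$. □

Consequently, if there are such rules with $\delta_0$ arbitrarily small and $\log(1/\delta_k)=O(q^i)$ during iteration $i$, then $\tau\le q$.

We say that an estimate holds for *most* $p$ in a ball if, for every $\varepsilon>0$, it holds outside a set of relative measure $\varepsilon$, with a constant depending on $\varepsilon$. A bounded number of such estimates can be satisfied simultaneously.

**Lemma 5.2.** *Let $P$ be a polynomial of bounded degree, with Taylor forms $P_d$ at $c$, and let $z\in\mathbf R^r$. For most $p\in B(c,\delta)$,*
$$|P(p)|\gtrsim\sum_d\|P_d\|\delta^d,\qquad\|p-z\|\gtrsim\delta+\|z-c\|.$$

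*Proof.* Rescale to the unit ball and normalize $P$. The first estimate follows from compactness of the set of normalized polynomials, since each has a zero set of measure zero. The second is elementary. □

**Lemma 5.3.** *Let $\mathcal S$ be a space of quadratic forms with $\dim\mathcal S\ge m(2m-1)$. For every $z$, $c$ and $\delta$, there are a ball $B'\subset B(c,\delta)$ of radius $\gtrsim\delta$ and an $m$-dimensional subspace $\mathcal S'\subset\mathcal S$ such that*
$$\|\nabla Q(p-z)\|\gtrsim\delta\|Q\|\qquad(Q\in\mathcal S',\ p\in B').$$

*Proof.* We may assume that $\dim\mathcal S=m(2m-1)$. Put $B_vQ=\nabla Q(v)$, and let $B_{v_0}$ have maximal rank $t$. If $Q\in\ker B_{v_0}$, then $B_vQ$ lies in the range of $B_{v_0}$ for every $v$. Otherwise $B_{v_0+\varepsilon v}$ would have larger rank.

The symmetric matrices of these forms thus have their ranges in one $t$-dimensional space. So $\dim\mathcal S\le t+t(t+1)/2$, which forces $t\ge2m-1$. By compactness of the Grassmannian, there is a unit vector $v$ for which the $(2m-1)$-th singular value of $B_v$ is $\gtrsim1$.

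For $p_\pm=c\pm\delta v/2$ we have $B_{p_+-z}-B_{p_--z}=\delta B_v$. By Weyl's inequality, one of the two maps has $m$-th singular value $\gtrsim\delta$. Let $\mathcal S'$ be spanned by its first $m$ right singular vectors. The estimate persists on a ball of radius $\gtrsim\delta$. □

**Theorem 5.4.** *Let $m\ge2$. If integers $j,p$ satisfy $1\le j\le r$, $0\le p\le e(j-1)-2m^2$ and $mp<r$, then*
$$S(j_r,\infty)\le\tau(2,m;r)\le S(j,p).$$
*For fixed $m$ and $r\to\infty$, the ratio*
$$\frac{\tau(2,m;r)-(m+1)}{m(m+1)^{-j_r}}$$
*lies between $1-o(1)$ and $2m+2+o(1)$. It tends to $1$ along a set of ranks of natural density one. In particular, (4) holds.*

*Proof.* The lower bound is Theorem 4.4. Let $q>S(j,p)$. Label the evaluations by $(i,l)$, with the Jacobian taken at $z_{i,0}$, and use the radii (7) with small $\delta$. We construct a rule with $h_{0,0}=1$. Conditions referring to negative iterations are omitted, and the corresponding factors are $1$.

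When $z_{i,0}$ has been selected, choose an affine function $\ell_i$ with unit gradient that vanishes at $z_{i,0}$ and at all points of the preceding $p$ iterations. This is possible because $mp+1\le r$.

Let $\mathcal S$ consist of the quadratic forms $Q$ for which $Q(\cdot-z_{i,0})$

- vanishes to order two at $z_{t,0}$ for $i-j<t<i$;
- vanishes at $z_{t,l}$ for $i-j\le t<i$ and $l\ge1$;
- vanishes at $z_{t,0}$ for $i-j-p\le t\le i-j$.

Then
$$\dim\mathcal S\ge\binom{r-j+2}2-(m-1)j-p-1\ge m(2m-1).$$
Apply Lemma 5.3 with $z=z_{i,0}$ to the current ball, and take $Q_0\in\mathcal S$ of norm one. By Lemma 5.2 we can choose the next centre $c\in B'$ so that
$$|\ell_i(c)|\gtrsim\delta_{i,0},\qquad|Q_0(c-z_{i,0})|\gtrsim\delta_{i,0}^2.$$

When $z_{i,l}$ has been selected, where $1\le l<m$, take $Q_l\in\mathcal S'$ of norm one that vanishes at $z_{i,1}-z_{i,0},\dots,z_{i,l}-z_{i,0}$. The centres have since moved by at most $2\delta_{i,1}$, so the gradient of $Q_l(\cdot-z_{i,0})$ at the current centre is still $\gtrsim\delta_{i,0}$. Choose the next centre $c$ in the current ball so that
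$$\|c-z_{i,l}\|\gtrsim\delta_{i,l},\qquad|Q_l(c-z_{i,0})|\gtrsim\delta_{i,0}\delta_{i,l}.$$

After evaluation $(i,l)$, all data collected so far vanish for
$$h_{i-j-p,0}\cdot\ell_{i-j}\cdot Q_l(\cdot-z_{i,0}).$$
Divide this product by a constant to obtain the next function of the rule. By induction and the first assertion of Lemma 5.1, its modulus at the new centre is at least a constant times
$$\delta_{i,l}\,\delta_{i,0}^{\,1+q^{-j}+q^{-j-p}}=\delta_{i,l+1}\,\delta_{i,0}^{-\epsilon}.$$
Here $\epsilon=\theta-1-q^{-j}-q^{-j-p}$ is positive because $q>S(j,p)$. So (10) holds for all small $\delta$, and $\tau(2,m;r)\le q$.

For the asymptotics, note that $x=r-j_r$ is the largest integer with
$$x(x+1)/2+(m-1)x\le(m-1)r.$$
Hence $x=\sqrt{2(m-1)r}+O(1)$. Since $e(j_r-2)>x$, the pair $(j_r-1,0)$ is admissible for large $r$. The two bounds for the ratio follow from (3).

As $r$ runs through the ranks with a given $x$, the values $e(j_r-1)$ are distinct positive integers, at most $x+m$. There are $x/(m-1)+O(1)$ such ranks. Thus $e(j_r-1)\ge r^{1/4}$ on a set of density one. On this set we take $j=j_r$ and $p=e(j_r-1)-2m^2$. Then $p\to\infty$ and $p=O(\sqrt r)$, so the ratio tends to $1$. □

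## 6. Optimal order of the one-point methods

In this section $m=1$ and $s\ge2$. Put
$$L_0=r(r+3)/2,\qquad L_2=\lceil\kappa\rceil-1.$$
We first use $s$-th powers of functions that vanish at the evaluation points. This gives the bound $T(L_0)$ and charges the method for evaluating far from the current centre. It shows that a nearly optimal run must be very regular. For regular runs, a second construction gives the sharper bound.

Let $\mathcal H\subset\mathcal A$ be the Hilbert space with norm $\|f\|_{\mathcal H}^2=C\sum f_\alpha^29^{|\alpha|}$, where $C$ is chosen so that $\|f\|\le\|f\|_{\mathcal H}$. Multiplication by a polynomial $P$ of bounded degree has norm $O(\|P\|)$ on $\mathcal H$.

Let $\mathcal K\subset\mathcal H$ consist of the functions vanishing on a finite subset of the unit ball. Let $\sigma_0(\mathcal K,c)$ be the norm of $f\mapsto f(c)$ on $\mathcal K$. Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $f\mapsto\nabla f(c)$ on $\{f\in\mathcal K:f(c)=0\}$. Put
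$$V_j(\mathcal K,c)=\sigma_0\sigma_1\cdots\sigma_{j-1},\qquad1\le j\le r+1.$$

**Lemma 6.1.** *There is a constant $C_0$ with the following property. Let $\|c\|\le\frac12$, $\sigma=\sigma_0(\mathcal K,c)>0$ and $\delta\le\sigma/C_0$. For $z$ in the unit ball, put $R=\delta+\|z-c\|$ and $\mathcal K'=\{f\in\mathcal K:f(z)=0\}$.*

*(a) For most $p\in B(c,\delta)$,*
$$V_j(\mathcal K',p)\gtrsim V_{j+1}(\mathcal K,c)\,\frac\delta\sigma\quad(1\le j\le r),\qquad V_{r+1}(\mathcal K',p)\gtrsim V_{r+1}(\mathcal K,c)R^2.$$

*(b) Suppose that $R\le\sigma/C_0$. Let $g\in\mathcal K$ vanish to order two at $c$, with $\|g\|_{\mathcal H}\lesssim1$. For most $p\in B(c,\delta)$,*
$$V_r(\mathcal K',p)\gtrsim V_{r+1}(\mathcal K,c)\,\frac R\sigma,\qquad V_{r+1}(\mathcal K',p)\gtrsim V_{r+1}(\mathcal K,c)\,\|\nabla^2g(c)\|\frac{\delta^2}\sigma.$$

*Proof.* Use coordinates in which $c=0$. Let $f_1\in\mathcal K$ be the unit vector with $f_1(0)=\sigma$. Its products with linear forms show that $\sigma\lesssim\sigma_j\lesssim1$.

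For $v\in\mathcal K$ with $v(0)=0$, the function $v-f_1v(p)/f_1(p)$ vanishes at $p$. It differs from $v$ by $O(\|v\|_{\mathcal H}\delta/\sigma)$, and its gradient at $p$ is
$$\nabla v(0)+O\big(\delta\|v\|_{\mathcal H}+\|\nabla v(0)\|\delta/\sigma\big).$$
For large $C_0$, the minimax principle gives $\sigma_j(\mathcal K,p)\gtrsim\sigma_j(\mathcal K,0)$ for $j\ge1$. The same estimate is clear for $j=0$. If $\mathcal K'=\mathcal K$, this proves (a), and the hypothesis of (b) cannot hold.

Otherwise let $\varphi$ be evaluation at $z$, normalized to have norm one on $\mathcal K$. Let $t_d$ be its norm on the functions of $\mathcal K$ that vanish to order $d$ at $p$.

The Gram volume of a family of functionals is the product of their successive norms, each taken on the common kernel of the preceding ones. It does not depend on their order. Hence
$$V_1(\mathcal K',p)=t_1V_1(\mathcal K,p),\qquad V_{r+1}(\mathcal K',p)=t_2V_{r+1}(\mathcal K,p). \tag{11}$$
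Interlacing gives $\sigma_j(\mathcal K',p)\ge\sigma_{j+1}(\mathcal K,p)$ for $1\le j<r$. So (a) follows once we show that $t_1\gtrsim\sigma_1\delta/\sigma$ and $t_2\gtrsim R^2$, where $\sigma_1=\sigma_1(\mathcal K,0)$.

Add to $f_1$ the unit vector representing $\varphi$, with its sign chosen so that their inner product is nonnegative. The sum $f$ satisfies
$$\|f\|_{\mathcal H}\le2,\qquad\sigma\le f(0)\le2\sigma,\qquad|\varphi(f)|\ge1.$$
Let $\ell$ be affine with unit gradient, $\ell(p)=0$ and $\ell(z)=\|z-p\|$. Testing with $f\ell^2$ gives $t_2\gtrsim R^2$ for most $p$.

Next take a unit vector $v\in\mathcal K$ with $v(0)=0$ and $\|\nabla v(0)\|=\sigma_1$. Then
$$t_1\gtrsim|\varphi(v)-\varphi(f)v(p)/f(p)|.$$
Throughout $B(0,\delta)$, the derivative of $v/f$ in the direction of $\nabla v(0)$ is $\gtrsim\sigma_1/\sigma$. Hence $t_1\gtrsim\sigma_1\delta/\sigma$ for most $p$. This proves (a).

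In case (b), evaluation at $z$ has norm at most $2\sigma$ on $\mathcal K$. Put $u=(z-p)/\|z-p\|$. Consider the common kernel in $\mathcal K$ of the value at $p$ and the $r-1$ derivatives at $p$ orthogonal to $u$. On this kernel,
$$v(z)=\|z-p\|\,\partial_uv(p)+O(\|z-p\|^2\|v\|_{\mathcal H}).$$
The function $f\ell$ shows that $\partial_u$ has norm $\gtrsim\sigma$ there, so the remainder is negligible for large $C_0$. Reordering the Gram volume gives $V_r(\mathcal K',p)\gtrsim V_{r+1}(\mathcal K,p)\|z-p\|/\sigma$. This is the first estimate of (b).

For the second, let $Q$ be the quadratic Taylor form of $g$ at $0$, and let $\bar f$ be the affine Taylor polynomial of $f$ at $0$. Let $A_p$ be the affine Taylor polynomial of $g/f$ at $p$. Then $g-fA_p$ lies in $\mathcal K$, has bounded norm and vanishes to order two at $p$.

On $B(0,R)$, the second derivatives of $g/f-Q/\bar f$ are $O(R/\sigma)$. The first order Taylor remainder of $Q/\bar f$ at $p$ is exactly
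$$Q\big(y-\bar f(y)p/\bar f(p)\big)/\bar f(y).$$
Indeed, this function differs from $Q/\bar f$ by an affine function and vanishes to order two at $p$. Evaluating at $z$ gives
$$t_2+R^3/\sigma\gtrsim\sigma^{-3}\,\big|Q\big(\bar f(p)z-\bar f(z)p\big)\big|.$$

The term $R^3/\sigma$ is absorbed by $t_2\gtrsim R^2$. The argument of $Q$ is affine in $p$, with linear part $-f(0)(I+O(R/\sigma))$. By Lemma 5.2, $t_2\gtrsim\|Q\|\delta^2/\sigma$ for most $p$. Now apply (11). □

We can now define the rule. Let $\mathcal K_k$ be the space of functions in $\mathcal H$ vanishing at $z_0,\dots,z_{k-1}$. Put $w_k=-\log\sigma_0(\mathcal K_k,c_k)\ge0$, and let $f_k$ be the corresponding extremal function.

Among functions of $\mathcal A$-norm at most one that vanish to order $s$ at these points, choose $h_k$ with $|h_k(c_k)|$ at least half the supremum. With a large constant $M$, set

$$b_k=-\log|h_k(c_k)|,\qquad a_k=\max\{b_k,(s-\tfrac14)w_k\}+M(k+1),\qquad\delta_k=e^{-a_k}. \tag{12}$$

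The competitor $f_k^s$ shows that

$$(s-\tfrac14)w_k\le a_k\le sw_k+O(k+1). \tag{13}$$

Given $z_k$, put $R_k=\delta_k+\|z_k-c_k\|$ and choose two forms of norm one.

- With $i=\max\{0,k+r+1-L_0\}$, take a quadratic form $Q$ vanishing at $z_t-c_k$ for $i\le t<k$. There are fewer than $r(r+1)/2$ conditions. The function $g=f_i\,Q(\cdot-c_k)$ lies in $\mathcal K_k$ and satisfies $\|\nabla^2g(c_k)\|\gtrsim e^{-w_i}$.
- Take a form $\Phi_k$ of degree $2s$ vanishing to order $s$ at $z_t-z_k$ for $\max\{0,k-L_2\}\le t<k$. By Euler's identity each point imposes at most $D$ conditions, and $L_2<\kappa$.

Choose $c_{k+1}\in B(c_k,\delta_k)$ so that the applicable conclusions of Lemma 6.1 hold, together with

$$\|c_{k+1}-z_k\|\gtrsim R_k,\qquad\operatorname{dist}\big(c_{k+1},\operatorname{aff}(z_{k-r+1},\dots,z_k)\big)\gtrsim\delta_k,\qquad|\Phi_k(c_{k+1}-z_k)|\gtrsim\delta_k^{2s}. \tag{14}$$

Points with negative indices are omitted. The constants here do not depend on $M$. Lipschitz continuity gives $b_{k+1}\ge b_k-O(1)$ and $w_{k+1}\ge w_k-O(1)$. So, for large $M$, the sequence $a_k$ increases and (10) holds with $\eta=e^{-M/2}$. It remains to bound the growth of $a_k$.

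Call step $k$ *near* if $R_k\le e^{-w_k}/C_0$, and *far* otherwise. Define
$$(\rho_k,\rho_k')=\begin{cases}(\log(R_k/\delta_k),\,0)&\text{for a near step},\\(0,\,2a_k-3w_k)&\text{for a far step}.\end{cases}$$
Put $\bar\rho_k=\rho_k+\rho_k'$ and $\Lambda_k=\rho_{k-r}+\rho'_{k-r-1}$. These sequences, as well as $a_k$ and $w_k$, are zero for negative indices. We have $0\le\bar\rho_k\le2a_k$. By (13), a far step has $\bar\rho_k\ge\frac27a_k$.

Finally, let $\omega_j=s-1$ for $1\le j\le r$ and $\omega_j=2s-1$ for $j>r$. For $t>1$,

$$1-\sum_{j\ge1}\omega_jt^{-j}=\frac{1-st^{-1}-st^{-r-1}}{1-t^{-1}}. \tag{15}$$

**Lemma 6.2.** *For every $k$,*
$$w_k+\Lambda_k\le\sum_{j\ge1}(a_{k-j}-w_{k-j})+\sum_{j>r}a_{k-j}+\sum_{j\ge L_0}w_{k-j}+O(k^2+1). \tag{16}$$

*Proof.* Put $W_j(k)=-\log V_j(\mathcal K_k,c_k)$. For $1\le j\le r$, Lemma 6.1 gives
$$W_j(k+1)\le W_{j+1}(k)+a_k-w_k+O(1).$$
For $j=r$ we may also subtract $\rho_k$ on the right. Using part (b) for near steps and part (a) for far steps, we further have
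$$W_{r+1}(k+1)\le W_{r+1}(k)+2a_k-w_k+w_{k+r+1-L_0}-\rho_k'+O(1).$$
Starting from $w_k=W_1(k)$, apply the first inequality $r$ times and then the second repeatedly, stopping when the index reaches zero. Since $W_j(0)=O(1)$, this gives (16). □

For the second construction, put $\Delta_k=|\det(z_{k-r+1}-c_{k+1},\dots,z_k-c_{k+1})|$ and $\zeta=2^{-r^2/3}$.

**Lemma 6.3.** *Let $r$ be sufficiently large in terms of $s$. Let $\tau_0<q\le s+1$, let $k\ge r+L_2$, and let $N$ be sufficiently large. Suppose that*
$$|a_i-Nq^i|\le\zeta Nq^i,\qquad\log(R_i/\delta_i)\le\zeta Nq^i \tag{17}$$
*for $k-r-1\le i\le k$. Then*
$$-\log\Delta_k\le a_{k-r+1}+\dots+a_k-\log(R_{k-r+1}/\delta_{k-r+1})+O(1), \tag{18}$$
$$b_{k+1}\le s\log(\Delta_{k-1}/\Delta_k)+2s\,a_{k-r}+a_{k-r-L_2}+O(1). \tag{19}$$

*Proof.* Write $c=c_{k+1}$ and $y_t=z_{k-r+t}$ for $-1\le t\le r$. Within this proof, index $R_t$ and $\delta_t$ in the same way. Put
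$$A=Nq^{k-r},\qquad E=\exp\big((r+1)\zeta q^rA\big),\qquad\epsilon=\frac{R_0}{\delta_{-1}^2}+\max_{0\le t<r}\frac{R_{t+1}}{\delta_t}.$$
By (17), $\prod_{t=0}^rR_t/\delta_t\le E$. Also, for large $r$,
$$\log(\delta_{-1}^2/R_0)\ge A(1-2/q-3\zeta),\qquad\log(\delta_t/R_{t+1})\ge A/2.$$
Since $q>\tau_0$, we have $1-2/q>sq^{-r-1}$. The choice of $\zeta$ therefore gives, for large $r$,

$$E^{2s+1}\epsilon\to0\quad\text{as }N\to\infty. \tag{20}$$

*The simplex.* By (10) and (14), $\|y_t-c\|\asymp R_t$. For $0\le t<r$, the point $y_{t+1}$ lies within $R_{t+1}=o(\delta_t)$ of the centre chosen after $y_t$. Its distance from the affine hull of any nonempty subset of $y_0,\dots,y_t$ is therefore comparable to that of this centre, which is $\gtrsim\delta_t$.

Computing volumes as products of heights, we find
$$\Delta_k\gtrsim R_1\delta_2\cdots\delta_r,\qquad|\det(y_0-y_r,\dots,y_{r-1}-y_r)|\asymp\Delta_{k-1}\gtrsim R_0\delta_1\cdots\delta_{r-1}.$$
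This proves (18). It also shows that the matrices in these two determinants have inverses of norm $O(E)$ once their columns are normalized.

Let $\beta_0,\dots,\beta_r$ be the barycentric coordinates of $c$ with respect to $y_0,\dots,y_r$. Cramer's rule and the relation $\sum\beta_t(y_t-c)=0$ give

$$|\beta_0|\asymp\Delta_k/\Delta_{k-1},\qquad|\beta_t|R_t\lesssim E|\beta_0|R_0. \tag{21}$$

*The correction.* The form $\Phi=\Phi_{k-r}$ vanishes to order $s$ at $y_{-1}-y_0\ne0$. Choose orthonormal coordinates with the first axis along this vector. Every monomial of $\Phi$ has degree at most $s$ in the first variable. It is therefore a product of $s$ quadratic monomials that vanish on the first axis.

Let $\mathbf Q$ be the vector of all such quadratic monomials. Then $\Phi=H(\mathbf Q)$ for a form $H$ of degree $s$ with bounded coefficients.

Let $\ell$ be affine with unit gradient, $\ell(y_{-1})=0$ and $\ell(c)=\|c-y_{-1}\|$. Put $f=\ell h_{k-r-1}$. Then $|f(c)|\gtrsim\delta_{-1}^2$, so $R_0/|f(c)|\lesssim\epsilon$. On the ball of radius $O(R_0)$ about $c$, the function $\psi=\mathbf Q(\cdot-y_0)/f$ satisfies

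$$\|\nabla\psi\|\lesssim\epsilon,\qquad f(c)\nabla^2\psi=\nabla^2\mathbf Q+O(\epsilon). \tag{22}$$

Let $\mathbf A$ be the affine interpolant of $\psi$ at $y_0,\dots,y_r$. It vanishes at $y_0$ and its gradient is $O(E\epsilon)$, so its coefficients are bounded. Define
$$\xi=\mathbf Q(\cdot-y_0)-f\mathbf A,\qquad h=h_{k-r-L_2}\,H(\xi).$$

The norm of $h$ is bounded. Moreover $h$ vanishes to order $s$ at every $z_i$ with $i\le k$, for the following reasons.

- The vector $\xi$ vanishes at $y_{-1},\dots,y_r$. This covers $k-r-1\le i\le k$.
- The difference $H(\xi)-\Phi(\cdot-y_0)$ is a multiple of $h_{k-r-1}$. By the choice of $\Phi$, this covers $k-r-L_2\le i<k-r-1$.
- The factor $h_{k-r-L_2}$ covers the older points.

*Its value at $c$.* Affine interpolation reproduces affine functions. So Taylor's formula at $c$, together with (21) and (22), gives
$$\xi(c)=-\sum_{t=0}^r\beta_t\big(\mathbf Q(y_t-c)+O(\epsilon R_t^2)\big)=-\beta_0\big(\mathbf Q(y_0-c)+O(E\epsilon R_0^2)\big).$$
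Hence
$$|H(\xi(c))|=|\beta_0|^s\,\big|\Phi(c-y_0)+O(E\epsilon R_0^{2s})\big|.$$

Replacing $c$ by $c_{k-r+1}$ in the argument of $\Phi$ changes its value by $O(\epsilon R_0^{2s})$. By (14), the new value has modulus $\gtrsim\delta_0^{2s}\ge E^{-2s}R_0^{2s}$. The errors are negligible by (20). Thus
$$|h(c)|\gtrsim e^{-a_{k-r-L_2}}\,|\beta_0|^s\,\delta_0^{2s},$$
and (19) follows. □

**Theorem 6.4.** *Let $s\ge2$. For every $r\ge1$,*
$$\tau_0<T(L_1)\le\tau(s,1;r)\le T(L_0).$$
*There is $r_0(s)$ such that $\tau(s,1;r)\le T(\kappa-4)$ for $r\ge r_0(s)$. Consequently, for fixed $s$ and $r\to\infty$,*
$$\tau(s,1;r)=\tau_0+s^{-\kappa+O(r^s)}.$$

*Proof.* The lower bound is Theorem 4.4. Inserting $a_k\le sw_k+O(k+1)$ in (16) gives
$$w_k\le\sum_{j\ge1}\omega_jw_{k-j}+\sum_{j\ge L_0}w_{k-j}+O(k^2+1).$$
By (15) and induction, $w_k=O(q^k)$ for every $q>T(L_0)$. The same is true of $a_k$, so Lemma 5.1 gives $\tau\le T(L_0)$.

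Now let $r$ be large and $T(\kappa-4)<q\le s+1$. We show that $a_k=O(q^k)$.

*Step 1: a modified sequence.* Multiply (16) by $s$ and use (13). This gives

$$sw_k+\Lambda_k\le\sum_{j\ge1}\omega_ja_{k-j}+2\sum_{j\ge L_0}a_{k-j}+O(k^2+1). \tag{23}$$

In particular, the inequality

$$a_k+\Lambda_k\le\sum_{j\ge1}\omega_ja_{k-j}+2\sum_{j\ge L}a_{k-j}+O(k^2+1) \tag{24}$$

holds for all $k$ with $L=L_0$. Define
$$\varepsilon_i=(4s)^{i-r-2},\qquad Y_k=a_k+\Lambda_k-\sum_{i=1}^{r+1}\varepsilon_i\bar\rho_{k-i}.$$
Since $\sum\varepsilon_i\le\frac17$ and $\bar\rho_{k-i}\le2a_k$, we have $a_k\le2Y_k$. We claim that, for any $k$ and $L$, inequality (24) implies

$$Y_k\le\sum_{j\ge1}\omega_jY_{k-j}-\varepsilon_1\bar\rho_{k-1}+4\sum_{j\ge L}Y_{k-j}+O(k^2+1). \tag{25}$$

To see this, express $a_{k-j}$ through $Y_{k-j}$ in the first sum of (24). The term $\bar\rho_{k-t}$ acquires a positive coefficient of at most $2s\sum_{i<t}\varepsilon_i$, where the sum is over $1\le i\le r+1$. This coefficient is zero for $t=1$. For $t\le r+1$ it is less than the coefficient $\varepsilon_t$ subtracted in $Y_k$. For $t\ge r+2$ it is less than $1$, and it is cancelled by $-\sum_j\omega_j\Lambda_{k-j}$. This proves (25).

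*Step 2: the run is regular before a record.* Suppose that $Y_k/q^k$ is unbounded. There are indices $K$ with $N=Y_K/q^K$ arbitrarily large and $Y_k\le Nq^k$ for all $k\le K$. For $k\le K$ put $d_k=1-Y_k/(Nq^k)$. Then $0\le d_k\le1$ and $d_K=0$.

By (15), the numbers $\pi_j=\omega_j\tau_0^{-j}$ sum to $1$. Put $\gamma=9q^{-L_0}$. For large $N$, inequality (25) with $L=L_0$ gives

$$d_k\ge\sum_{j\ge1}\pi_jd_{k-j}+\frac{\varepsilon_1\bar\rho_{k-1}}{Nq^k}-\gamma\qquad(0\le k\le K). \tag{26}$$

Let $Z_k=\sum_{i\ge1}(\pi_i+\pi_{i+1}+\cdots)d_{k-i}$. Then
$$Z_{k+1}\ge d_k,\qquad Z_{k+1}-Z_k=d_k-\sum_j\pi_jd_{k-j}\ge-\gamma.$$
Each tail $\pi_i+\pi_{i+1}+\cdots$ is at most $6\pi_i$. So (26) at $k=K$ gives $Z_{K+1}\le Z_K\le6\gamma$.

Going backwards, we obtain $0\le Z_k\le(3L_2+6)\gamma$ for $K-3L_2\le k\le K+1$. Thus both $d_k$ and $\varepsilon_1\bar\rho_{k-1}/(Nq^k)$ are at most $(3L_2+7)\gamma$ for $K-3L_2\le k\le K$.

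Here $L_2$ grows polynomially in $r$, while $1/\varepsilon_1=(4s)^{r+1}$ and $\gamma\le9\cdot2^{-r^2/2}$. Hence, for $r\ge r_0(s)$,
$$|a_i-Nq^i|\le\zeta Nq^i\quad(K-2L_2\le i\le K),\qquad\bar\rho_i\le\zeta Nq^i\quad(K-2L_2\le i<K).$$
A far step would have $\bar\rho_i\ge\frac27a_i$. So the steps with $K-2L_2\le i<K$ are near, and they satisfy (17).

For $K-L_2<i\le K$, inequality (23) now gives $sw_i\le(1+2\zeta)Nq^i$. Consequently $(s-\frac14)w_i+M(i+1)<a_i$. By (12), $a_i=b_i+M(i+1)$ for these indices.

*Step 3: the sharper inequality at the record.* Add (19) over $K-L_2\le k\le K-1$. The logarithms telescope, and $\log\Delta_{K-L_2-1}\le O(1)$. Applying (18) to $\Delta_{K-1}$, we get
$$\sum_{j=0}^{L_2-1}a_{K-j}\le s\sum_{j=1}^ra_{K-j}-s\rho_{K-r}+2s\sum_{j>r}a_{K-j}+\sum_{j\ge L_2}a_{K-j}+O(K).$$
Since $\Lambda_K=\rho_{K-r}$, this implies (24) for $k=K$ and $L=L_2$.

Divide the resulting inequality (25) by $Nq^K$ and let $N\to\infty$. We obtain
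$$1\le\sum_{j\ge1}\omega_jq^{-j}+8q^{-L_2}.$$
By (15),
$$1-sq^{-1}-sq^{-r-1}\le8q^{-L_2}\le q^{4-\kappa}.$$
This contradicts $q>T(\kappa-4)$. Thus $a_k\le2Y_k=O(q^k)$, and Lemma 5.1 gives $\tau\le T(\kappa-4)$.

Finally, $L_1=\kappa+O(r^s)$. If $L\ge r$ and $L$ is bounded by a polynomial in $r$, then (5) gives $T(L)=s+O(s^{-r})$ and $T(L)-\tau_0\asymp s^{-L}$, with constants independent of $r$. Applying this to $L=L_1$ and $L=\kappa-4$ proves the asymptotic formula. □

## 7. Numerical values

Table 1 evaluates the bounds of Theorems 5.4 and 6.4. The entries are computed from (3) and (5); they are not results of numerical experiments.

**Table 1.** Bounds for the optimal order $\tau$.

| Type | $r$ | Bounds | Upper bound used |
|---|---|---|---|
| $(2,1)$ | 2 | $2.359<\tau<2.384$ | $T(5)$ |
| $(2,1)$ | 3 | $2.190<\tau<2.192$ | $T(9)$ |
| $(2,1)$ | 4 | $2.1023<\tau<2.1025$ | $T(14)$ |
| $(2,3)$ | 10 | $4.0007<\tau<4.012$ | $S(4,3)$ |
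| $(2,3)$ | 20 | $1.1\cdot10^{-8}<\tau-4<1.8\cdot10^{-7}$ | $S(12,5)$ |
| $(2,3)$ | 500 | $\tau-4=3\cdot4^{-458}$, with relative error below $10^{-8}$ | $S(458,14)$ |

## Conclusions

At every finite rank, retaining old function values and derivatives raises the order of LM type methods under a local error bound. For large rank we have found the size of the best possible gain on analytic systems. For $m$-step methods it is determined up to a constant factor, and asymptotically exactly along a set of ranks of density one. For one-point methods the optimal order is the root of $t^{r+1}=st^r+s$ plus a positive remainder whose exponent is determined asymptotically.

The exact optimal order for fixed $r\ge2$ is not determined here. Methods that evaluate Jacobians at points where $F$ is not evaluated lie outside the model.
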